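\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nc}{n_{\rm c}}
\newcommand{\ETG}{E_{\rm TG}}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal symmetric smoothers for nonsymmetric systems]{Optimal symmetric smoothers in two-grid methods for nonsymmetric positive definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal transfer operators for two-grid methods are known when the smoother is given. This paper optimizes the smoother as well, for real nonsymmetric positive definite systems. We consider one smoothing step, an exact coarse solver, and a symmetric positive definite smoother that does not amplify the error in its own norm, which is also the convergence measure. For strictly contractive smoothers, we characterize the possible singular values of the smoothing step: their arcsines form a convex set, defined by Horn inequalities in the phases of the system matrix. We then give a closed formula for the infimum of the convergence factor over smoothers and transfer operators, for every coarse dimension, and construct smoothers that attain or approach it. The formula is evaluated exactly for a model convection-diffusion problem.
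\end{abstract}

\maketitle

\section{Introduction}

A two-grid method for $A\mathbf u=\mathbf f$ is specified by a smoother $M\in\mathbb R^{n\times n}$, a restriction $R\in\mathbb R^{\nc\times n}$, and a prolongation $P\in\mathbb R^{n\times\nc}$, where $1\le\nc<n$ and $RAP$ is nonsingular. With one presmoothing step and an exact coarse solver, the error is multiplied by
\begin{equation}\label{ETG}
\ETG=(I-\Pi)(I-M^{-1}A),\qquad \Pi=P(RAP)^{-1}RA.
\end{equation}
For a given smoother, the best transfer operators are known when $A$ is symmetric positive definite (SPD); see~\cite{XZ2017,Brannick2018}. Nonsymmetric counterparts are given in~\cite{Xu2022,Ali2024,Krzysik2025} and, for general inner product norms, in~\cite{Nabben2026}. These results express the optimal convergence factor through an eigenvalue problem that involves the smoother. The simultaneous choice of smoother and coarse space is mentioned, but not pursued, in~\cite[Section~5.2]{XZ2017}. If $A$ is SPD and cost is ignored, that problem is trivial, since one may take $M=A$.

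The situation is different in the framework of Xu~\cite{Xu2022}. There, $A$ is nonsymmetric positive definite, convergence is measured in the $M$-norm, and the smoother satisfies
\begin{equation}\label{adm}
M\ \text{is SPD}\quad\text{and}\quad\|I-M^{-1}A\|_M\le1.
\end{equation}
We call such a smoother \textit{admissible}. Xu showed that the optimal factor for a given $M$ is $\sqrt{1-\mu_{\nc+1}}$, where $\mu_1\le\dots\le\mu_n$ are the eigenvalues of
\begin{equation}\label{pencil}
(A+A^T-AM^{-1}A^T)\mathbf v=\mu M\mathbf v.
\end{equation}
A symmetric $M$ cannot equal $A$, so the nonsymmetry of $A$ should impose a limit that no smoother overcomes. This raises two questions. Which spectra can~\eqref{pencil} have as $M$ varies? And what is
\begin{equation}\label{rho}
\rho_\star(A,\nc):=\inf\big\{\|\ETG\|_M:\ M\text{ admissible},\ RAP\text{ nonsingular}\big\}\,?
\end{equation}

The answers depend only on the \textit{phases} of $A$, also called its canonical angles~\cite{Furtado2001,Wang2020}. Let $H$ and $S$ be the symmetric and skew-symmetric parts of $A$, and let $p=\lfloor n/2\rfloor$. The eigenvalues of $H^{-1}S$ are $\pm\ii\tan\phi_k$, together with a zero if $n$ is odd, where $\pi/2>\phi_1\ge\dots\ge\phi_p\ge0$. The $\phi_k$ are the phases, and we set $\phi_k=0$ for $k>p$. We prove the following results.

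\begin{itemize}[leftmargin=0.8cm]
\item Write $\mu_j=\cos^2\theta_j$ with $\theta_j\in[0,\pi/2]$. A spectrum with $\mu_1>0$ occurs for some admissible smoother if and only if
\[
2\sum_{k\in\mathcal K}\phi_k\le\sum_{i\in\mathcal I}\theta_{2i-1}+\sum_{j\in\mathcal J}\theta_{2j}
\]
for all Horn triples $(\mathcal I,\mathcal J,\mathcal K)$ of subsets of $\{1,\dots,p\}$ (Theorem~\ref{thm:horn}). In particular, the attainable vectors $\theta$ with $\theta_1<\pi/2$ form a convex set.

\smallskip
\item For every $\nc$, we have the identity (Corollary~\ref{cor:rho})
\begin{equation}\label{identity}
\rho_\star(A,\nc)=\sin\max\Big\{\phi_{\nc+1},\ \max_{i+j=\nc+1}(\phi_i+\phi_j)-\frac\pi2\Big\},
\end{equation}
where $i,j\ge1$. It follows from an exact trade-off between $\|I-M^{-1}A\|_M$ and $\|\ETG\|_M$, which is realized by explicit smoothers (Theorem~\ref{thm:trade}).
\end{itemize}

We also evaluate~\eqref{identity} for the upwind discretization of $-\Delta u+a(u_x+u_y)$ tested in~\cite{Xu2022}. In the limit of fine meshes, the coarse dimension needed for a factor $\rho\in(0,1)$ is asymptotic to $a^2(\rho^{-2}-1)/(8\pi)$ as $a\to\infty$. Our smoothers are dense in general. Their role is to show that~\eqref{identity}, a lower bound for every admissible method, cannot be improved.

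The closest earlier use of the pencil $(S,H)$ that we know of is due to Spillane and Szyld~\cite{Spillane2024}, who deflate its dominant eigenvectors in GMRES with an SPD preconditioner. This takes two vectors per phase: with $2m$ vectors, their bound on the reduction per step is at best $\sin\phi_{m+1}$. Our results show that the stationary method~\eqref{ETG} attains this factor with $m$ coarse variables whenever $\phi_1<\pi/4$, and that no admissible smoother does better.

The inequalities above were found by Fomin, Fulton, Li, and Poon~\cite{FFLP2005} for a linear problem on off-diagonal blocks. Our main step is to show that the nonlinear problem for smoothers has the same solution set. Equivalences of this kind are known for singular values of products~\cite{Klyachko2000,AMW2001}, and we borrow from~\cite{AMW2001} the idea of connecting the two problems by a scaling parameter. The idea that a critical point forces a partial trace identity goes back to Horn~\cite{Horn1962}.

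Section~\ref{sec:pre} collects notation and elementary facts. Section~\ref{sec:horn} characterizes the spectra of~\eqref{pencil}, and Section~\ref{sec:opt} derives the optimal convergence factor. Section~\ref{sec:ex} treats the model problem, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $A\in\mathbb R^{n\times n}$, $n\ge2$, has a positive definite symmetric part. We use the following notation.

\begin{itemize}[leftmargin=1.85cm]
\item[$\sigma_j(\cdot)$:] the $j$th largest singular value.
\item[$\|\cdot\|_M$:] the vector norm $\|M^{\frac12}\cdot\|_2$ and the matrix norm it induces.
\item[$O(n)$:] the group of real orthogonal matrices of order $n$.
\item[$\Omega(t)$:] for $t\in\mathbb R^p$, the $n\times n$ matrix $\diag(t_1J,\dots,t_pJ)$, bordered by a zero row and column if $n$ is odd, where $J=\big(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\big)$.
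\item[$\mathbf z_k$:] the vector $(\mathbf e_{2k-1}+\ii\mathbf e_{2k})/\sqrt2$ for $k\le p$, so that $\Omega(t)\mathbf z_k=\ii t_k\mathbf z_k$; we set $\mathbf z_k=0$ for $k>p$.
\item[$\mathcal D$:] the set $\{\theta\in\mathbb R^n:\pi/2>\theta_1\ge\dots\ge\theta_n\ge0\}$.
\item[$\Theta$:] the matrix $\diag(\theta_1,\dots,\theta_n)$.
\end{itemize}

The real normal form of the skew-symmetric matrix $H^{-\frac12}SH^{-\frac12}$ gives a real nonsingular $V$ such that
\begin{equation}\label{canon}
V^TAV=I+\Omega(\tan\phi),\qquad VV^T=H^{-1}.
\end{equation}
Thus, two positive definite matrices of order $n$ are congruent if and only if they have the same phases.

For an admissible $M$, define the \textit{smoothing angles} $\pi/2\ge\theta_1\ge\dots\ge\theta_n\ge0$ by
\[
\sin\theta_j=\sigma_j(T_M),\qquad T_M:=I-M^{-\frac12}AM^{-\frac12}.
\]
Then $\|I-M^{-1}A\|_M=\sin\theta_1$. The eigenvalues of~\eqref{pencil} are those of $I-T_MT_M^T$, so $\mu_j=\cos^2\theta_j$. The first lemma is essentially~\cite[Theorem~3.5]{Xu2022}. We include a proof because $P$ is unrestricted here.

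\begin{lemma}\label{lem:fixed}
For an admissible $M$, the minimum of $\|\ETG\|_M$ over $R$ and $P$ is $\sin\theta_{\nc+1}$. It is attained by a pair with $P=M^{-1}A^TR^T$.
\end{lemma}

\begin{proof}
The matrix $M^{\frac12}\ETG M^{-\frac12}$ differs from $T_M$ by a matrix of rank at most $\nc$, so its spectral norm is at least $\sigma_{\nc+1}(T_M)$. Let $U$ consist of $\nc$ leading left singular vectors of $T_M$. For $R=U^TM^{\frac12}A^{-1}$ and $P=M^{-1}A^TR^T=M^{-\frac12}U$, we have $M^{\frac12}\ETG M^{-\frac12}=(I-UU^T)T_M$, which gives equality.
\end{proof}

\begin{lemma}\label{lem:cong}
A nonincreasing $\theta\in[0,\pi/2]^n$ is the vector of smoothing angles of an admissible smoother if and only if $I+Q\sin\Theta$ is congruent to $A$ for some $Q\in O(n)$.
\end{lemma}

\begin{proof}
If $-T_M=U_1(\sin\Theta)U_2^T$ is a singular value decomposition, then
\[
U_2^TM^{-\frac12}AM^{-\frac12}U_2=I+U_2^TU_1\sin\Theta.
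\]
Conversely, let $C^TAC=I+Q\sin\Theta$ with $C$ nonsingular, and put $M=(CC^T)^{-1}$. Then $U=M^{\frac12}C$ is orthogonal and $U^TT_MU=-Q\sin\Theta$.
\end{proof}

If a complex matrix $B$ has a positive definite Hermitian part, its eigenvalues have arguments in $(-\pi/2,\pi/2)$. Let $\omega(B)$ denote the sum of these arguments. The following fact is standard.

\begin{lemma}\label{lem:arg}
For such a $B$ and any nonsingular $C$, it holds that $\omega(C^*BC)=\omega(B)$.
\end{lemma}

\begin{proof}
Since $\det(C^*BC)=|\det C|^2\det B$, the difference lies in $2\pi\mathbb Z$. It is continuous on the connected set of nonsingular complex matrices $C$, and it vanishes at $C=I$.
\end{proof}

\section{Characterization of the smoothing angles}\label{sec:horn}

To a set $\mathcal I=\{i_1<\dots<i_r\}$ associate the partition $\lambda(\mathcal I)=(i_r-r,\dots,i_1-1)$. A \textit{Horn triple} is a triple $(\mathcal I,\mathcal J,\mathcal K)$ of sets of positive integers, all of the same finite cardinality $r\ge1$, for which the Littlewood--Richardson coefficient $c_{\lambda(\mathcal I)\lambda(\mathcal J)}^{\lambda(\mathcal K)}$ is positive. Consider the inequalities
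\begin{equation}\label{horn}
2\sum_{k\in\mathcal K}\phi_k\le\sum_{i\in\mathcal I}\theta_{2i-1}+\sum_{j\in\mathcal J}\theta_{2j}\quad\text{for all Horn triples in }\{1,\dots,p\}.
\end{equation}
For $n=4$, for example, they read
\[
2\phi_1\le\theta_1+\theta_2,\quad 2\phi_2\le\min\{\theta_1+\theta_4,\theta_2+\theta_3\},\quad 2(\phi_1+\phi_2)\le\theta_1+\theta_2+\theta_3+\theta_4.
\]

We first identify a linear problem governed by~\eqref{horn}, and then deform it into the problem for smoothers. The results we quote are Theorem~1.2, Lemma~1.18, and Proposition~2.1 of~\cite{FFLP2005}, in this order.

\begin{lemma}\label{lem:FFLP}
The following statements hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=0.9cm]
\item If $\theta\in\mathbb R^n$ and $\phi\in\mathbb R^p$ are nonnegative, nonincreasing, and satisfy~\eqref{horn}, then there is a real symmetric matrix with singular values $\theta$ whose upper right $p\times(n-p)$ block has singular values $\phi$.
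\item If $(\mathcal I,\mathcal J,\mathcal K)$ is a Horn triple, then so is $(\mathcal F,\mathcal F,\mathcal F')$, where $\mathcal F=(2\mathcal I-1)\cup2\mathcal J$ and $\mathcal F'=(2\mathcal K-1)\cup2\mathcal K$.
\item If two Hermitian matrices of order $N$ and their sum have nonincreasing eigenvalues $a$, $b$, and $c$, respectively, then $\sum_{\mathcal K}c_k\le\sum_{\mathcal I}a_i+\sum_{\mathcal J}b_j$ for every Horn triple in $\{1,\dots,N\}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:linear}
Nonnegative nonincreasing vectors $\theta\in\mathbb R^n$ and $\phi\in\mathbb R^p$ satisfy~\eqref{horn} if and only if some $Y\in\mathbb R^{n\times n}$ has singular values $\theta$ and skew-symmetric part $\Omega(\phi)$.
\end{lemma}

\begin{proof}
Suppose that~\eqref{horn} holds. Take the matrix in Lemma~\ref{lem:FFLP}(i), with upper right block $X$, and multiply it on the left by $\diag(I_p,-I_{n-p})$. The product has singular values $\theta$. Its skew-symmetric part $\big(\begin{smallmatrix}0&X\\-X^T&0\end{smallmatrix}\big)$ is orthogonally similar to $\Omega(\phi)$.

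Conversely, write $\mathcal H(Y)=\big(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\big)$. The $n$ largest eigenvalues of $\mathcal H(Y)$ are the singular values of $Y$, and
\[
\mathcal H(Y)+\mathcal H(-Y^T)=2\mathcal H(\Omega(\phi)).
\]
The singular values of $\Omega(\phi)$ are $\phi_1,\phi_1,\phi_2,\phi_2,\dots$. Applying Lemma~\ref{lem:FFLP}(iii) to the triple in Lemma~\ref{lem:FFLP}(ii) gives~\eqref{horn}.
\end{proof}

We now define the deformation. For $s\in[0,1]$, $\theta\in\mathcal D$, and $Q\in O(n)$, let
\begin{equation}\label{deform}
\Sigma=\frac{\sin(s\Theta)}s,\qquad Y=Q\Sigma,\qquad B=I+sY,\qquad K=\frac{Y-Y^T}2,
\end{equation}
where $\Sigma=\Theta$ if $s=0$. Since $\|sY\|_2<1$, the symmetric part $H_B$ of $B$ is SPD. Let $t_1\ge\dots\ge t_p\ge0$ be such that $H_B^{-1}K$ is similar to $\Omega(t)$, and put
\[
\Psi_s(\theta,Q)=\big(g_s(t_1),\dots,g_s(t_p)\big),\qquad g_s(x)=\int_0^x\frac{{\rm d}u}{1+s^2u^2}.
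\]
This map is continuous in $(s,\theta,Q)$. The vector $\Psi_1(\theta,Q)$ consists of the phases of $I+Q\sin\Theta$, whereas the skew-symmetric part of $Q\Theta$ is orthogonally similar to $\Omega(\Psi_0(\theta,Q))$.

Call $(\theta,\psi)\in\mathbb R^{n+p}$ \textit{generic} if its entries are linearly independent over $\mathbb Q$. The nongeneric points form a set of measure zero. If $(\theta,\Psi_s(\theta,Q))$ is generic, then the $\theta_j$ are distinct and positive, and so are the $t_k$. In that case the eigenvalues of $H_B^{-1}K$ are simple, and $\Psi$ is smooth near $(s,\theta,Q)$.

The next lemma is the key step.

\begin{lemma}\label{lem:key}
Let $s\in[0,1]$ and $\psi=\Psi_s(\theta,Q)$. If $(\theta,\psi)$ is generic, then the derivative of $\Psi_s(\theta,\cdot):O(n)\to\mathbb R^p$ at $Q$ is surjective.
\end{lemma}

\begin{proof}
Suppose not. Then there is a nonzero $c\in\mathbb R^p$ such that $\sum_kc_k\dot\psi_k=0$ for all variations $\dot Y=\Xi Y$ with $\Xi$ skew-symmetric. Normalize $c$ by $\max_k|c_k|=1$. We shall derive an integer relation between $\theta$ and $\psi$.

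\smallskip
\textit{Step 1: the derivative.} Choose a real $X=(\mathbf x_1,\dots,\mathbf x_n)$ with $X^TH_BX=I$ and $X^TKX=\Omega(t)$. Then
\begin{equation}\label{XBX}
X^TBX=I+s\Omega(t).
\end{equation}
The vector $\mathbf w=X\mathbf z_k$ satisfies $-\ii K\mathbf w=t_kH_B\mathbf w$ and $\mathbf w^*H_B\mathbf w=1$. For an arbitrary real variation $\dot Y$, the perturbation formula for a simple eigenvalue gives
\[
\dot t_k=\mathbf w^*(-\ii\dot K-t_k\dot H_B)\mathbf w=-\tfrac12\tr\big((J+st_kI)X_k^T\dot YX_k\big),
\]
where $X_k=(\mathbf x_{2k-1},\mathbf x_{2k})$. Since
\[
\dot\psi_k=\frac{\dot t_k}{1+s^2t_k^2}\quad\text{and}\quad\frac{J+st_kI}{1+s^2t_k^2}=J(I+st_kJ)^{-1},
\]
we obtain
\[
\sum_kc_k\dot\psi_k=-\tfrac12\tr(G\dot Y),\qquad G:=X\Omega(c)\big(I+s\Omega(t)\big)^{-1}X^T.
\]
With $L:=X\Omega(c)X^{-1}$, it follows from~\eqref{XBX} that
\begin{equation}\label{GB}
GB=L\quad\text{and}\quad BG=-L^T.
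\end{equation}

\textit{Step 2: $L^2$ is diagonal.} By assumption, $\tr(G\Xi Y)=0$ for all skew-symmetric $\Xi$, so $YG$ is symmetric. Orthogonal similarity of $Y$ does not change $\psi$, so $\tr(G(\Xi Y-Y\Xi))=0$. Hence $GY$ is symmetric too. For $D:=GQ$, these two facts say that $\Sigma D$ and $D\Sigma$ are symmetric. Therefore
\[
D\Sigma^2=\Sigma D^T\Sigma=\Sigma^2D.
\]
The diagonal entries of $\Sigma^2$ are distinct, so $D=\diag(d_1,\dots,d_n)$. Substituting $G=DQ^T$ into $L=GB$ and $L=-G^TB^T$ from~\eqref{GB} yields
\begin{equation}\label{L}
L=D\big(Q^T+\sin(s\Theta)\big)\quad\text{and}\quad Q^TL=-D\big(I+\sin(s\Theta)Q^T\big).
\end{equation}
Consequently,
\begin{equation}\label{L2}
L^2=DQ^TL+D\sin(s\Theta)L=-D^2\cos^2(s\Theta).
\end{equation}

\textit{Step 3: the integer relation.} Let
\[
\mathcal A=\{j:|d_j|\cos(s\theta_j)=1\},\qquad\mathcal C=\{k:|c_k|=1\}\ne\emptyset,
\]
and let $\epsilon_j$ be the sign of $d_j$ for $j\in\mathcal A$. By~\eqref{L2} and the definition of $L$,
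\begin{equation}\label{null}
\ker(L^2+I)=\Span\{\mathbf e_j:j\in\mathcal A\}=\Span\{\mathbf x_{2k-1},\mathbf x_{2k}:k\in\mathcal C\}.
\end{equation}
We claim that
\begin{equation}\label{relation}
\sum_{j\in\mathcal A}\epsilon_j\theta_j=-2\sum_{k\in\mathcal C}c_k\psi_k.
\end{equation}

First let $s=0$. Then $X$ is orthogonal, $\psi=t$, and $LY=D\Theta$. If $\Pi_0$ is the orthogonal projector onto~\eqref{null}, the left-hand side of~\eqref{relation} equals $\tr(\Pi_0LY)$. Moreover, $\Pi_0L=X\Omega(c')X^T$, where $c'$ agrees with $c$ on $\mathcal C$ and vanishes elsewhere. This matrix is skew-symmetric, so
\[
\tr(\Pi_0LY)=\tr(\Pi_0LK)=\tr\big(\Omega(c')\Omega(t)\big)=-2\sum_{k\in\mathcal C}c_k\psi_k.
\]

Now let $s>0$. Let $Z$ have the columns $(\mathbf x_{2k-1}+\ii c_k\mathbf x_{2k})/\sqrt2$, $k\in\mathcal C$. The definition of $L$ and~\eqref{XBX} give
\[
LZ=\ii Z,\qquad Z^TB^TZ=0,\qquad Z^*B^TZ=\Gamma:=\diag(1-\ii sc_kt_k)_{k\in\mathcal C}.
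\]
By~\eqref{null}, the rows of $Z$ outside $\mathcal A$ vanish. If $Z_0$ consists of the remaining rows, then $C=(Z_0\ \ \overline{Z_0})$ is square and nonsingular. For $j\in\mathcal A$, the first identity in~\eqref{L} and $LZ=\ii Z$ imply
\[
\mathbf e_j^TQ^TZ=\big(\ii\epsilon_j\cos(s\theta_j)-\sin(s\theta_j)\big)\mathbf e_j^TZ.
\]
Since $B^T=I+\sin(s\Theta)Q^T$, it follows that
\[
\mathbf e_j^TB^TZ=\delta_j\mathbf e_j^TZ,\qquad\delta_j:=\cos(s\theta_j)\,e^{\ii\epsilon_js\theta_j}.
\]
Put $\Delta=\diag(\delta_j)_{j\in\mathcal A}$. Then $Z_0^*\Delta Z_0=\Gamma$ and $Z_0^T\Delta Z_0=0$. Transposing the former gives $Z_0^T\Delta\overline{Z_0}=\Gamma$, so
\[
C^*\Delta C=\begin{pmatrix}\Gamma&*\\0&\Gamma\end{pmatrix}.
\]
The Hermitian part of $\Delta$ is positive definite because $s\theta_j<\pi/2$. By Lemma~\ref{lem:arg},
\[
s\sum_{j\in\mathcal A}\epsilon_j\theta_j=\omega(\Delta)=2\omega(\Gamma)=-2\sum_{k\in\mathcal C}c_k\arctan(st_k)=-2s\sum_{k\in\mathcal C}c_k\psi_k.
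\]
Thus,~\eqref{relation} holds in both cases, which contradicts genericity.
\end{proof}

\begin{lemma}\label{lem:equal}
Let $\mathcal G_s=\{(\theta,\Psi_s(\theta,Q)):\theta\in\mathcal D,\ Q\in O(n)\}$. Then $\mathcal G_1=\mathcal G_0$.
\end{lemma}

\begin{proof}
Fix a generic $(\theta,\psi)\in\mathcal D\times\mathbb R^p$. The set of $s\in[0,1]$ with $(\theta,\psi)\in\mathcal G_s$ is closed, since $O(n)$ is compact. It is open in $[0,1]$ by Lemma~\ref{lem:key} and the implicit function theorem. Hence $\mathcal G_0$ and $\mathcal G_1$ contain the same generic points. Both sets are closed in $\mathcal D\times\mathbb R^p$, again by compactness. It remains to show that the generic points are dense in each.

By Lemma~\ref{lem:linear}, $\mathcal G_0$ is convex and contains every pair with $\theta\in\mathcal D$ and $\theta_n\ge\psi_1\ge\dots\ge\psi_p\ge0$. Its interior is therefore dense in it, and so are its generic points.

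For a real matrix $Y$ with $\|Y\|_2<1$, let $F(Y)=(\theta,\psi)$, where $\sin\theta_j=\sigma_j(Y)$ and $\psi$ consists of the phases of $I+Y$. The map $F$ is continuous, and its image is $\mathcal G_1$. Let $e(\theta,\psi)\in\mathbb R^{n+p}$ list the elementary symmetric functions of the $\sin^2\theta_j$ and those of the $\tan^2\psi_k$. The map $\chi=e\circ F$ is rational, since its components are, up to sign, coefficients of the characteristic polynomials of $Y^TY$ and $(2I+Y+Y^T)^{-1}(Y-Y^T)$.

We already know that $\mathcal G_1$ contains a generic point. There, the derivative of $(\theta,Q)\mapsto(\theta,\Psi_1(\theta,Q))$ has rank $n+p$ by Lemma~\ref{lem:key}. The Jacobian of $e$ is nonsingular at this point, because each of $\theta$ and $\psi$ has distinct entries in $(0,\pi/2)$. Thus, the derivative of $\chi$ has rank $n+p$ at $Q\sin\Theta$. As $\chi$ is rational, it has this rank on a dense set. For any nonempty open subset $\mathcal U$ of the ball $\|Y\|_2<1$, the set $\chi(\mathcal U)$ therefore has an interior point. The smooth map $e$ sends the nongeneric points to a set of measure zero, so $F(\mathcal U)$ contains a generic point. Density in $\mathcal G_1$ now follows from the continuity of $F$.
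\end{proof}

We can now answer the first question of the introduction.

\begin{theorem}\label{thm:horn}
Let $A$ be positive definite with phases $\phi$. The smoothing angles of every admissible smoother satisfy~\eqref{horn}. Conversely, every $\theta\in\mathcal D$ satisfying~\eqref{horn} is the vector of smoothing angles of some admissible smoother.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cong}, a vector $\theta\in\mathcal D$ is attained if and only if $(\theta,\phi)\in\mathcal G_1$. By Lemmas~\ref{lem:equal} and~\ref{lem:linear}, this is equivalent to~\eqref{horn}. If an admissible smoother has $\theta_1=\pi/2$, take $Q$ from Lemma~\ref{lem:cong}. For $0<r<1$, the vector $r\theta$ and the phases of $I+Q\sin(r\Theta)$ satisfy~\eqref{horn}. These phases tend to $\phi$ as $r\to1$.
\end{proof}

\begin{remark}
The converse can fail for $\theta_1=\pi/2$. For $n=2$ and $\theta=(\pi/2,0)$, the matrices in Lemma~\ref{lem:cong} are $\big(\begin{smallmatrix}1+\cos x&0\\\sin x&1\end{smallmatrix}\big)$ with $\cos x\ne-1$. From $\sin^2\phi_1=\det S/\det A$ we get $\sin^2\phi_1=(1-\cos x)/4<1/2$, although~\eqref{horn} allows $\phi_1=\pi/4$.
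\end{remark}

\section{The optimal convergence factor}\label{sec:opt}

In this section, we write
\[
\Phi:=\max_{i+j=\nc+1}(\phi_i+\phi_j)\quad\text{and}\quad\Omega:=\Omega(\tan\phi).
\]
The following lemma provides a family of smoothers whose angles can be computed.

\begin{lemma}\label{lem:W}
Let $V$ be as in~\eqref{canon}, and let $W$ be real symmetric with $\|W\|_2<1$. Then
\begin{equation}\label{MW}
M=A^TV(I+W)^{-1}V^TA
\end{equation}
is admissible, and $\tan\theta_j=\sigma_j(F_W)$, where
\[
F_W:=(I+W)^{-\frac12}(W+\Omega)(I-W)^{-\frac12}.
\]
\end{lemma}

\begin{proof}
Let $N=A^{-1}V^{-T}=V(I+\Omega)^{-1}$. Then $M^{-1}=N(I+W)N^T$ and $N^TAN=(I-\Omega)^{-1}$. For $\mathbf y\in\mathbb R^n$ and $\mathbf v=N(I-\Omega)\mathbf y$, we have $(I-M^{-1}A)\mathbf v=-N(W+\Omega)\mathbf y$. Using $I-\Omega=(I+W)-(W+\Omega)$, we obtain
\begin{align*}
\|(I-M^{-1}A)\mathbf v\|_M^2&=\|(W+\Omega)\mathbf y\|_{(I+W)^{-1}}^2,\\
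\|\mathbf v\|_M^2&=\|(W+\Omega)\mathbf y\|_{(I+W)^{-1}}^2+\|\mathbf y\|_{I-W}^2.
\end{align*}
Hence $M$ is admissible, and the formula follows from the Courant--Fischer theorem.
\end{proof}

The next theorem determines which smoothing factors and two-grid factors can be achieved together. They play the roles of $\tau_1$ and $\rho_1$ in the inexact theory of~\cite[Theorem~4.1]{Xu2022}, with the norm induced by $M$.

\begin{theorem}\label{thm:trade}
Let $0\le\beta\le\gamma<\pi/2$. There exist an SPD matrix $M$ and transfer operators $R$, $P$ such that
\[
\|I-M^{-1}A\|_M\le\sin\gamma\quad\text{and}\quad\|\ETG\|_M\le\sin\beta
\]
if and only if
\begin{equation}\label{trade}
\gamma\ge\phi_1,\qquad\beta\ge\phi_{\nc+1},\qquad\beta+\gamma\ge\Phi.
\end{equation}
These conditions remain necessary when $\gamma=\pi/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:fixed}, the question is whether some admissible smoother has $\theta_1\le\gamma$ and $\theta_{\nc+1}\le\beta$.

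\smallskip
\textit{Necessity.} By Theorem~\ref{thm:horn} and Lemma~\ref{lem:linear}, there is a real $Y$ with singular values $\theta$ and skew-symmetric part $\Omega(\phi)$. For $k\le p$, let $\mathcal Z_k=\Span\{\mathbf z_1,\dots,\mathbf z_k\}$. Every unit vector $\mathbf x$ in $\mathcal Z_k$ or in its complex conjugate $\overline{\mathcal Z_k}$ satisfies
\begin{equation}\label{ray}
|\mathbf x^*Y\mathbf x|\ge|\operatorname{Im}\mathbf x^*Y\mathbf x|=|\mathbf x^*\Omega(\phi)\mathbf x|\ge\phi_k.
\end{equation}
In particular, $\phi_1\le\theta_1\le\gamma$. Let $\mathcal L\subset\mathbb C^n$ be a subspace of codimension $\nc$ on which $\|Y\mathbf x\|_2\le\beta\|\mathbf x\|_2$. If $\nc<p$, then $\mathcal L$ meets $\mathcal Z_{\nc+1}$ nontrivially, so $\phi_{\nc+1}\le\beta$. Otherwise, $\phi_{\nc+1}=0$.

Let $i+j=\nc+1$. If $i>p$ or $j>p$, then $\phi_i+\phi_j\le\phi_1\le\gamma$. Otherwise, $\mathcal L$ contains a nonzero vector of the orthogonal sum $\mathcal Z_i\oplus\overline{\mathcal Z_j}$. Choose unit vectors $\mathbf x\in\mathcal Z_i$ and $\mathbf y\in\overline{\mathcal Z_j}$ whose span contains it. The $2\times2$ compression $Y_0=(\mathbf x\ \mathbf y)^*Y(\mathbf x\ \mathbf y)$ then has $\sigma_1(Y_0)\le\gamma$ and $\sigma_2(Y_0)\le\beta$. By~\eqref{ray},
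\[
\phi_i+\phi_j\le|\mathbf x^*Y\mathbf x|+|\mathbf y^*Y\mathbf y|\le\sigma_1(Y_0)+\sigma_2(Y_0)\le\gamma+\beta.
\]

\textit{Sufficiency.} Call an ordered pair $(i,j)$ with $i+j=\nc+1$ \textit{active} if $\min\{\phi_i,\phi_j\}>\beta$. For an active pair, we have $i,j\le p$, and we put
\begin{equation}\label{kappa}
\kappa_{ij}=\bigg(\frac{\sin(\phi_i-\beta)\sin(\phi_j-\beta)}{\cos\phi_i\cos\phi_j}\bigg)^{\frac12}.
\end{equation}
Partition $W$ into blocks in the same way as $\Omega$. Let its $(i,j)$ block be $\kappa_{ij}\diag(1,-1)$ for each active pair, and let all other entries be zero. Then $W$ is real symmetric, with at most one nonzero block in each block row. By~\eqref{trade},
\[
1-\kappa_{ij}^2=\frac{\cos\beta\,\cos(\phi_i+\phi_j-\beta)}{\cos\phi_i\cos\phi_j}>0,
\]
so $\|W\|_2<1$. Define $M$ by~\eqref{MW}.

The $\nc$ subspaces $\mathcal V_{ij}=\Span\{\mathbf z_i,\overline{\mathbf z_j}\}$, $i+j=\nc+1$, are mutually orthogonal and invariant under $W$ and $\Omega$. On the orthogonal complement of their sum, $W$ vanishes and $F_W=\Omega$ has norm at most $\tan\phi_{\nc+1}\le\tan\beta$. By Lemma~\ref{lem:W}, it suffices to show that, on each $\mathcal V_{ij}$, no singular value of $F_W$ exceeds $\tan\gamma$ and at most one exceeds $\tan\beta$.

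If $(i,j)$ is not active, then $F_W=\Omega$ on $\mathcal V_{ij}$, and the claim follows from $\phi_1\le\gamma$ and $\min\{\phi_i,\phi_j\}\le\beta$. If $(i,j)$ is active, write $\kappa=\kappa_{ij}$. In the basis $(\mathbf z_i,\overline{\mathbf z_j})$, the restrictions are
\[
W=\begin{pmatrix}0&\kappa\\\kappa&0\end{pmatrix},\qquad\Omega=\begin{pmatrix}\ii\tan\phi_i&0\\0&-\ii\tan\phi_j\end{pmatrix}.
\]
For $D=\diag(1,-1)$, we have $D(I-W)D=I+W$, and hence
\[
F_WD=\ii\,(I+W)^{-\frac12}\begin{pmatrix}\tan\phi_i&\ii\kappa\\-\ii\kappa&\tan\phi_j\end{pmatrix}(I+W)^{-\frac12}.
\]
This is $\ii$ times a Hermitian matrix. Its singular values are therefore the moduli of the two roots of
\[
(\tan\phi_i-x)(\tan\phi_j-x)=\kappa^2(1+x^2).
\]
For $x=\tan\vartheta$, the equation reads
\[
\sin(\phi_i-\vartheta)\sin(\phi_j-\vartheta)=\kappa^2\cos\phi_i\cos\phi_j.
\]
By~\eqref{kappa}, it has the distinct solutions $\vartheta=\beta$ and $\vartheta=\phi_i+\phi_j-\beta\in(\beta,\gamma]$. This proves the claim.
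\end{proof}

\begin{corollary}\label{cor:rho}
The identity~\eqref{identity} holds for $1\le\nc<n$. If $\phi_{\nc+1}>\Phi-\pi/2$, then the infimum in~\eqref{rho} is attained with $P=M^{-1}A^TR^T$.
\end{corollary}

\begin{proof}
Let $\beta_\star=\max\{\phi_{\nc+1},\Phi-\pi/2\}<\pi/2$. Necessity in Theorem~\ref{thm:trade}, with $\gamma=\pi/2$, gives $\rho_\star\ge\sin\beta_\star$. For $\beta\in(\beta_\star,\pi/2)$, the number $\gamma=\max\{\beta,\phi_1,\Phi-\beta\}$ is less than $\pi/2$ and satisfies~\eqref{trade}, so $\rho_\star\le\sin\beta$. If $\phi_{\nc+1}>\Phi-\pi/2$, the same choice works for $\beta=\beta_\star$. The form of $P$ comes from Lemma~\ref{lem:fixed}.
\end{proof}

\begin{remark}
The choice $W=0$ gives $M=A^TH^{-1}A$, with smoothing angles $\phi_1,\phi_1,\phi_2,\phi_2,\dots$. Its best two-grid factor is $\sin\phi_{\lfloor\nc/2\rfloor+1}$. The smoother defined by~\eqref{kappa} differs from it by a matrix of rank at most $2\nc$. If $\phi_1<\pi/4$, this modification lowers the factor to $\sin\phi_{\nc+1}$, so that each phase costs one coarse variable instead of two. The second term in~\eqref{identity} records how far the requirement $\|I-M^{-1}A\|_M\le1$ obstructs this saving.
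\end{remark}

For several smoothing steps we do not have an identity, but the phase $\phi_{\nc+1}$ still gives a lower bound.

\begin{theorem}\label{thm:multi}
Let $M$ be admissible, and let $\nu_1,\nu_2\ge0$ be integers with $\nu=\nu_1+\nu_2\ge1$. For all $R$ and $P$ with $RAP$ nonsingular,
\[
\big\|(I-M^{-1}A)^{\nu_2}(I-\Pi)(I-M^{-1}A)^{\nu_1}\big\|_M\ge1-2\nu\cos\phi_{\nc+1}.
\]
\end{theorem}

\begin{proof}
We may assume $\nc<p$, since otherwise the bound is negative. The left-hand side equals $\|T_M^\nu-C\|_2$ for a matrix $C$ of rank at most $\nc$. Choose a unit vector $\mathbf x=M^{\frac12}V\mathbf w$ with $C\mathbf x=0$ and $\mathbf w\in\Span\{\mathbf z_1,\dots,\mathbf z_{\nc+1}\}$. For $B=I-T_M$, the number $\mathbf x^*B\mathbf x=\mathbf w^*(I+\Omega)\mathbf w$ has its argument in $[\phi_{\nc+1},\pi/2)$. Together with $\|\mathbf x-B\mathbf x\|_2\le1$, this gives
\[
\|B\mathbf x\|_2^2\le2\operatorname{Re}\mathbf x^*B\mathbf x\le2\cos\phi_{\nc+1}\,\|B\mathbf x\|_2.
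\]
Since $T_M$ is a contraction, $\|\mathbf x-T_M^\nu\mathbf x\|_2\le\nu\|B\mathbf x\|_2\le2\nu\cos\phi_{\nc+1}$. The result follows from $(T_M^\nu-C)\mathbf x=T_M^\nu\mathbf x$.
\end{proof}

\section{A convection-diffusion example}\label{sec:ex}

We take the problem used in the experiments of~\cite[Section~5]{Xu2022}, namely $-\Delta u+a(u_x+u_y)=f$ on the unit square, with $a>0$ and zero boundary values. Let $h=1/(m+1)$ with $m\ge2$, and put $\alpha=ah/2$. The five-point scheme with first-order upwinding gives, after scaling by $h^2$,
\begin{equation}\label{cd}
A=I_m\otimes T+T\otimes I_m,\qquad T={\rm tridiag}(-1-2\alpha,\ 2+2\alpha,\ -1).
\end{equation}
Let $n=m^2$ and $\eta=\alpha/(1+\alpha)$, and let $q_1\ge\dots\ge q_n$ be the numbers
\[
\max\Big\{0,\ \frac{\cos(i\pi h)+\cos(j\pi h)}2\Big\},\qquad1\le i,j\le m.
\]

\begin{theorem}\label{thm:cd}
For the matrix~\eqref{cd} and $1\le\nc<n$, it holds that
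\[
\rho_\star(A,\nc)=\frac{\eta\,q_{\nc+1}}{\sqrt{1-(1-\eta^2)q_{\nc+1}^2}}.
\]
\end{theorem}

\begin{proof}
For $x>0$, it follows from~\eqref{canon} that the number of negative eigenvalues of $xH+\ii S$ is the number of $k$ with $\tan\phi_k>x$. This matrix is a Kronecker sum of Hermitian tridiagonal Toeplitz matrices, and its eigenvalues are
\[
4(1+\alpha)\Big(x-\sqrt{x^2+\eta^2}\ \frac{\cos(i\pi h)+\cos(j\pi h)}2\Big),\qquad1\le i,j\le m.
\]
Comparing the two counts for all $x>0$ gives
\begin{equation}\label{cdphase}
\tan\phi_k=\frac{\eta q_k}{\sqrt{1-q_k^2}},\qquad1\le k\le n.
\end{equation}
The asserted value is $\sin\phi_{\nc+1}$. By Corollary~\ref{cor:rho}, it suffices to prove that
\begin{equation}\label{subadd}
\phi_k+\phi_l-\frac\pi2\le\phi_{k+l}\quad\text{whenever }k+l\le n.
\end{equation}

Put $d_k=\arccos q_k\le\pi/2$. We first show that $d_{k+l}\le d_k+d_l$, for which we may assume $d_k+d_l<\pi/2$. For $\mathbf x\in\mathbb R^2$, let
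\[
d(\mathbf x)=\arccos\frac{\cos x_1+\cos x_2}2.
\]
The number $d(\mathbf x-\mathbf y)$ is the angle between the unit vectors $(e^{\ii x_1},e^{\ii x_2})/\sqrt2$ and $(e^{\ii y_1},e^{\ii y_2})/\sqrt2$ in $\mathbb C^2=\mathbb R^4$. Hence $d(\mathbf x+\mathbf y)\le d(\mathbf x)+d(\mathbf y)$.

In the grid $\Lambda=\pi h\{1,\dots,m\}^2$, choose a set $\mathcal X$ of $k$ points with $d\le d_k$ and a set $\mathcal Y$ of $l$ points with $d\le d_l$. For $\mathbf x\in\mathcal X$, $\mathbf y\in\mathcal Y$, and $r\in[0,1]$,
\[
d\big(r(\mathbf x+\mathbf y)\big)\le d(r\mathbf x)+d(r\mathbf y)\le d_k+d_l<\frac\pi2.
\]
Since $d\ge\pi/2$ when a coordinate equals $\pi$, both coordinates of $\mathbf x+\mathbf y$ are less than $\pi$. Thus $\mathcal X+\mathcal Y\subset\Lambda$. Ordering $\mathcal X$ and $\mathcal Y$ lexicographically shows that this sumset has at least $k+l-1$ points. It omits $(\pi h,\pi h)$, where $d$ is smallest on $\Lambda$. Therefore, at least $k+l$ grid points satisfy $d\le d_k+d_l$, as required.

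By~\eqref{cdphase}, $\pi/2-\phi_k=g(d_k)$, where $g(x)=\arctan(\eta^{-1}\tan x)$ for $0\le x<\pi/2$ and $g(x)=\pi/2$ for $x\ge\pi/2$. On $[0,\pi/2)$, the derivative $\eta/(\eta^2\cos^2x+\sin^2x)$ is positive and decreasing. Hence $g$ is nondecreasing and concave with $g(0)=0$, so
\[
g(d_{k+l})\le g(d_k+d_l)\le g(d_k)+g(d_l).
\]
This is~\eqref{subadd}.
\end{proof}

\begin{remark}
Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues $\pi^2(i^2+j^2)$ of the unit square. If $a$ and $\nc$ are fixed and $h\to0$, then $\eta\sim ah/2$ and $1-q_{\nc+1}^2\sim\lambda_{\nc+1}h^2/2$. Theorem~\ref{thm:cd} gives
\[
\lim_{h\to0}\rho_\star(A,\nc)=\frac a{\sqrt{a^2+2\lambda_{\nc+1}}}.
\]
Since $\lambda_k\sim4\pi k$, the least $\nc$ for which this limit is at most a fixed $\rho\in(0,1)$ is asymptotic to $a^2(\rho^{-2}-1)/(8\pi)$ as $a\to\infty$. Classical multigrid theory for nonsymmetric problems assumes a sufficiently fine coarsest mesh; see, e.g.,~\cite{BKP1994}. For the method~\eqref{ETG} in the $M$-norm, such a condition is necessary, whatever admissible smoother and transfer operators are used.
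\end{remark}

\section{Conclusions}\label{sec:con}

For a real positive definite matrix, the phases determine all possible smoothing angles of a strictly contractive SPD smoother, through the inequalities~\eqref{horn}. They also determine the infimum of the $M$-convergence factor over all admissible two-grid methods with one smoothing step and an exact coarse solver. These results concern the norm of one cycle and place no sparsity constraint on the components. They do not determine the best spectral radius, and for several smoothing steps we have obtained only the lower bound of Theorem~\ref{thm:multi}.

\end{document}
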